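# The Limits of Absolute Convergence:<br>True Trees That Need Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic method is fast-converging if sequences of polynomial length suffice whenever the edge weights lie in a fixed interval $[f,g]$. Warnow, Moret, and St. John asserted that the General Markov model admits such methods, even when $f$ and $g$ are unknown. We ask which models really do. The General Markov model as they define it, with no bound on ancestral base frequencies, does not. On every tree, some choice of matrices forces a sequence length exponential in the diameter, even for choosing between two fully specified candidates. Bounded frequencies are sufficient for fast convergence but not necessary, and our main result is that no algorithm can locate the boundary. For models generated by one rate matrix we give an exact criterion. For models generated by two rational rate matrices on a fixed, large alphabet, the existence of a fast-converging method is *undecidable*. It remains so under the promise that either one explicit polynomial-time method is absolute fast-converging or every method needs $\exp(n^{1/6})$ sites for $n$ taxa.

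## 1 Introduction

An evolutionary tree is estimated from sequences whose length is fixed by nature. Under the General Markov (GM) model, in which every edge has its own nonsingular substitution matrix, sufficiently long sequences always determine the tree [20]. The practical question is how the required length grows with the number $n$ of taxa.

Building on the short quartet methods [7, 8], Warnow, Moret, and St. John [22] gave this question a general framework. They assign to each edge the weight $-\ln|\det M_e|$ and confine the weights to an interval $[f,g]$. A method that succeeds from polynomially many sites is *relative* fast-converging if it is told about $f$ and $g$, and *absolute* fast-converging if it is not. Their main theorem states that the Short Quartet Support (SQS) procedure picks the true tree out of a list from polynomially many sites under the GM model. It would follow that every submodel of GM has an absolute fast-converging method. In this paper we determine how far that conclusion extends.

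It does not extend to the whole GM model. Determinant bounds allow the base composition to drift, and drift can hide an edge. We show that, on every tree, the worst-case requirement is exponential in the diameter. Unboosted neighbor-joining is therefore optimal up to a constant factor in the exponent. The obstruction persists for strand-symmetric DNA models in which every leaf has exactly uniform base frequencies and every edge carries between $1/2$ and $2$ expected substitutions per site. These examples are elementary, and they do not contradict [22] for stationary models such as Jukes-Cantor.

One can exclude drift by hypothesis. Mossel and Roch [16], for instance, require every state to have probability at least $1/\mathrm{poly}(n)$ at every vertex, and polynomial length then suffices. But this hypothesis is not the true boundary. We prove that a model generated by a single rate matrix has a fast-converging method exactly when its chain has a recurrent class of at least two states, however quickly the other states die out.

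Our main theorem says that no such criterion exists once there are *two* rate matrices. On a fixed, large alphabet, it is undecidable whether the model that they generate has a fast-converging method, relative or absolute. All of these models are identifiable, so only the rate of convergence is in question.

To our knowledge, earlier lower bounds that hold for all methods under bounded edge weights are at most polynomial, as in [15]. Exponential requirements have been found for particular methods [13]. For symmetric models with short, discretized edges, $O(\log n)$ sites suffice [5, 18]. For the symmetric two-state model, under restrictions on the edge lengths, a constant number of sites separates two candidate trees [21].

Our reduction starts from the emptiness problem for probabilistic automata [17, 19] and uses the amplification gadget of Gimbert and Oualhadj [12]. Related amplification appears in [4], and Fijalkow [10] studies the speed at which acceptance probabilities approach one. Two further ingredients are needed here. The first is a finite-state receiver that lets two continuous-time generators, whose exponentials are always nonsingular, drive an arbitrary automaton reliably. The second is a way to reconstruct the tree in the remaining instances, where many states are exponentially rare.

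## 2 Basics

### 2.1 Stochastic models of sequence evolution.

Trees have $n\ge4$ labelled leaves, and all internal vertices have degree three. One internal vertex is the root, and the task is to recover the unrooted topology. The *height* $h$ is the largest number of edges from the root to a leaf, so that $h\le \mathrm{diam}(T)\le 2h$ and $2\le h\le n-2$. The *caterpillar* has its internal vertices on a path $v_0,\dots,v_{n-3}$, is rooted at $v_0$, and has height $n-2$.

DEFINITION 1. *A* model *$\mathcal M$ on an alphabet $\Omega$ of $r\ge2$ states is a set of $r\times r$ stochastic matrices with $0<|\det|<1$. A* model tree *assigns a matrix $M_e\in\mathcal M$ to each edge of a tree. The root state is uniform, states evolve away from the root according to these matrices, and the $k$ sites are independent. The* weight *of $e$ is $\lambda(e)=-\ln|\det M_e|$. The class $\mathcal M_{f,g}$ consists of the model trees with all weights in $[f,g]$, where $0<f\le g$.*

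The model GM permits all such matrices on $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. Thus $GM_{f,g}$ is the class defined in [22], with the root distribution taken to be uniform.

A *rate matrix* has nonnegative off-diagonal entries and zero row sums. Nonzero rate matrices $Q_1,\dots,Q_p$ generate the model
$$\mathcal M(Q_1,\dots,Q_p)=\{e^{tQ_j}: t>0,\ 1\le j\le p\}.$$
Here different lineages may follow different processes, as in the nonhomogeneous models of [11]. An edge with matrix $e^{tQ}$ has *duration* $t$ and weight $-t\operatorname{tr}Q$.

We write $X_v$ for the state at $v$, $\Pi_v$ for the diagonal matrix of its distribution, and $J_{uv}$ for the matrix of the joint distribution of $X_u$ and $X_v$. The $i$th largest singular value of a matrix is denoted $\sigma_i$.

### 2.2 Fast-converging methods.

DEFINITION 2 (after [22]). *A method is* absolute fast-converging (afc) *for $\mathcal M$ if, for all $f,g,\varepsilon$, there is a polynomial $p$ with the following property. Given only $k\ge p(n)$ sites from any member of $\mathcal M_{f,g}$, the method returns the true topology with probability above $1-\varepsilon$. It is* relative fast-converging (rfc) *if it does so when also given $f$ and $g$.*

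In the True Tree Selection problem of [22], the method also receives a list that contains the true tree. Our lower bounds grant it even more.

DEFINITION 3. *A model tree* needs $L$ sites *if exchanging two of its leaf labels gives a second model tree, of different topology, with the following property. Every rule that knows both model trees completely, and sees fewer than $L$ sites, errs with probability above $1/4$ under one of them.*

If members of some $\mathcal M_{f,g}$ need superpolynomially many sites, then $\mathcal M$ has no afc method, no rfc method, and no fast-converging algorithm for True Tree Selection.

We use three known results. An internal edge of $T$ is surrounded by four subtrees. A *representative quartet* for that edge takes from each subtree a leaf at the least number of edges from it. Each of these leaves is within $1+\log_2n$ edges of the edge.

THEOREM 2.1.

- *(From [2].) Neighbor-joining returns $T$ if every input distance differs from an additive metric on $T$ by less than half of that metric's least edge length.*
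- *(From [7].) Suppose that a set of quartet topologies, all displayed by $T$, includes those of all representative quartets. Then the dyadic closure algorithm recovers $T$ from it in polynomial time.*

A *probabilistic automaton* has an initial distribution, a stochastic matrix for each letter, and a set of accepting states. The *value* $\mathrm{val}(w)$ of a word $w$ is the probability of being in an accepting state after reading $w$.

THEOREM 2.2. *(From [19, Theorem 1(a)].) It is undecidable whether a given rational probabilistic automaton with seven states and four letters has a word of value greater than $1/7$.*

## 3 The General Markov Model

THEOREM 3.1. *Let $0<f\le g$.*

1. *On every tree of height $h$, some member of $GM_{f,g}$ needs $2e^{g(h-2)}$ sites.*
2. *If $g\ge\ln2$ and $n\ge5$, then some caterpillar in $GM_{f,g}$ needs $\frac1{16}e^{\gamma(n-4)}$ sites, where $\gamma=2g-\ln(1+4e^{-2g})$.*
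3. *For every model $\mathcal M$, neighbor-joining with log-det distances recovers every member of $\mathcal M_{f,g}$ with probability $1-\varepsilon$ from $Ce^{2g\min\{2h,n\}}\ln n$ sites, where $C=C(f,r,\varepsilon)$.*

Thus the exponential dependence on the diameter, which [22] sets out to remove, is necessary on every tree. Over all $n$-leaf trees, the optimal exponent per taxon lies between $g$ and $2g$. For $g\ge\ln 2$ it is within $4e^{-2g}$ of the value $2g$ guaranteed for neighbor-joining.

In particular, Theorem 3.1 of [22] fails for $GM_{f,g}$. That paper also asks whether maximum likelihood is an afc selection method; in this model nothing is. The gap lies in its Lemma 6.5, according to which distances between nearby leaves can be estimated from polynomially many sites. The log-det distance between two leaves includes the term $-\ln\det\Pi_z$, where $z$ is their most recent common ancestor. This term can be of order $gh$ even for siblings.

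In the example for part 1, substitutions eventually become rare. One might hope to repair the model by bounding the expected number of substitutions on each edge, or by checking the observed base frequencies. These two precautions do not suffice, even together. Call a matrix *strand-symmetric* [3] if it is invariant under the simultaneous exchanges $\mathtt A\leftrightarrow\mathtt T$ and $\mathtt C\leftrightarrow\mathtt G$.

THEOREM 3.2. *For every $n\ge5$, some caterpillar in $GM_{2,4}$ needs $e^{n-5}$ sites and has all of the following properties. Every edge follows a strand-symmetric continuous-time process. Every edge has between $1/2$ and $2$ expected substitutions per site. The state at every leaf is uniformly distributed.*

The proofs of these theorems and of those that follow are in Section 6.

## 4 Which Models Converge Fast?

**4.1 Quartet Tests.** Our positive results all come from one procedure, which uses no distances.

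DEFINITION 4. *A* quartet test *for $\mathcal M$ is a function $\Psi(P;ab|cd)\ge0$ of a distribution $P$ on $\Omega^4$ and a pairing of its coordinates. It must be $1$-Lipschitz in $P$ for the Euclidean norm. It must also vanish whenever $P$ is the law of four leaves of a model tree of $\mathcal M$ that displays $ab|cd$.*

*The test is* sharp *if, for all $f,g$, there is a constant $c$ such that, throughout $\mathcal M_{f,g}$, we have $\Psi\ge n^{-c}$ at both false pairings of every representative quartet.*

PROCEDURE ELIMINATE($\Psi$)

- For every four leaves, compute the empirical distribution $\hat P$ of their $k$ site patterns. Discard each pairing at which $\Psi(\hat P;\cdot)>k^{-1/4}$.
- Collect the quartets for which exactly one pairing remains.
- Apply the dyadic closure algorithm to these quartet topologies and return its output.

LEMMA 4.1. *If $\Psi$ is sharp for $\mathcal M$, then* ELIMINATE($\Psi$) *is afc for $\mathcal M$.*

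Let $\mathrm{Flat}_{ab|cd}(P)$ be $P$ written as an $r^2\times r^2$ matrix, with rows indexed by the states of $a,b$ and columns by those of $c,d$. If the pairing is true, the two pairs are independent given the state of one vertex, so this matrix has rank at most $r$. Hence the *rank test*
$$\Psi(P;ab|cd)=\sigma_{r+1}\big(\mathrm{Flat}_{ab|cd}(P)\big)$$
is a quartet test for every model. This use of flattenings is due to Allman and Rhodes [1] and Eriksson [9]. With the rank test, ELIMINATE runs in polynomial time and knows nothing about the model except its alphabet.

As a first application, consider the equivariant models [6].

COROLLARY 4.1. *Let $\mathcal M$ consist of all matrices allowed by Definition 1 that are invariant under a given group of permutations of $\Omega$. If the group is transitive, then $\mathcal M$ has an afc method. Otherwise, for all $f\le g$, caterpillars in $\mathcal M_{f,g}$ need exponentially many sites.*

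The transitive case, which covers the Jukes-Cantor and Kimura models, is known [8, 16].

**4.2 One Rate Matrix.**

THEOREM 4.1. *Let $Q$ be a nonzero rate matrix. If $Q$ has a recurrent class with at least two states, then $\mathcal M(Q)$ has an afc method. Otherwise, for all $f\le g$, caterpillars in $\mathcal M(Q)_{f,g}$ need exponentially many sites.*

The method in this theorem may depend on $Q$, and we make no claim about its running time. Transient states are allowed, and their frequencies can be exponentially small in $n$. A lower bound on frequencies is therefore not necessary for fast convergence.

**4.3 Two Rate Matrices.** We can now state the main theorem.

THEOREM 4.2. *There are an integer $r_0$ and an algorithm that converts each automaton of Theorem 2.2 into two rational $r_0\times r_0$ rate matrices $Q_0,Q_1$, with the following properties.*

1. *If no word has value greater than $1/7$, then* ELIMINATE *with the rank test is afc for $\mathcal M(Q_0,Q_1)$.*
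2. *Otherwise, for all $0<f\le g$ and all sufficiently large $n$, some caterpillar in $\mathcal M(Q_0,Q_1)_{f,g}$ needs $\exp(n^{1/6})$ sites.*

*Consequently, it is undecidable whether $\mathcal M(Q_0,Q_1)$ has an afc method. The same holds for rfc methods and for fast-converging True Tree Selection.*

The construction has three steps.

*Step 1: amplification.* Add to the given automaton an absorbing accepting state, entered initially with probability $5/12$. Each value $x$ becomes $(5+7x)/12$, so the threshold $1/7$ becomes $1/2$. We then use the following gadget, adapted from [12].

PROCEDURE AMPLIFY($\mathcal A$)

- The states are *idle*, *yes*, *no*, and $(+,s)$ and $(-,s)$ for each state $s$ of $\mathcal A$. The initial state is *idle*, and the only accepting state is *yes*.
- The letters of $\mathcal A$ act on the second coordinate. There are two additional letters, $\mathsf{new}$ and $\mathsf{check}$. Below, $s'$ denotes a fresh sample from the initial distribution of $\mathcal A$.
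- The letter $\mathsf{new}$ sends *idle* to $(+,s')$ or $(-,s')$ with equal probability. It sends every $(+,s)$ to *yes* and every $(-,s)$ to *no*.
- The letter $\mathsf{check}$ sends $(+,s)$ to $(+,s')$ if $s$ is accepting, and $(-,s)$ to $(-,s')$ if $s$ is not. It sends all other pairs to *idle*.
- In all remaining cases the state is unchanged.

Apply AMPLIFY three times. Then add a letter $\mathsf{reset}$ that sends every state to the initial state. Call the result $\mathcal B$. It has $85$ states and $11$ letters, which we number $1,\dots,11$.

*Step 2: the receiver.* An edge of the tree will present a single bit, and a site will read that bit a Poisson number of times, possibly zero. (This is the Poisson repeat channel of [14].) The following device extracts letters from such input with finite memory.

PROCEDURE RECEIVER

- **Filter.** Remember the last bit read, and whether its current run has length one or more than one. When an input bit ends a run of $b$'s of length exactly one, pass $b$ to the counter.
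- **Counter.** Remember whether the current run of received $1$'s has length zero, one, or more. Also keep a count in $\{0,\dots,11\}$.
  - When a received $0$ ends a run of at least two $1$'s, increase the count unless it is $11$.
  - When a received $0$ ends a run of exactly one $1$ and the count is $j\ge1$, feed letter $j$ to $\mathcal B$ and set the count to zero.

The filter, the counter, and $\mathcal B$ together form a probabilistic automaton over $\{0,1\}$. Let $\Theta$ be its state set, of size $4\cdot36\cdot85$, and let $A_0,A_1$ be its matrices. Let $F\subset\Theta$ be the set of states in which $\mathcal B$ is accepting.

*Step 3: a marker.* Put $q=|\Theta|+1$, $\Omega=\Theta\times\{1,\dots,q\}$, and $r_0=q|\Theta|$. Let $U$ be the $q\times q$ matrix with all entries $1/q$, and let $\Delta$ be the diagonal indicator matrix of $\Theta\setminus F$. Define
$$Q_b=(A_b-I)\otimes I+\Delta\otimes(U-I),\qquad b=0,1.$$
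Under $Q_b$, the receiver reads the bit $b$ at the times of a rate-one Poisson process. The second coordinate, the *marker*, is resampled uniformly at rate one while the receiver is outside $F$.

If the automaton has a good word, one lineage can transmit an amplified version of it and bring almost every site to a halt. If it has none, a constant fraction of the markers keeps moving on every edge. Since $q^2>r_0$, the rank test detects this movement.

## 5 Conclusions

Bounds on edge weights do not by themselves give fast convergence. Whether they do is decided by a simple criterion for equivariant models and for one rate matrix, and it is undecidable for two. Moreover, the automata in case 2 of Theorem 4.2 can be enumerated, so those in case 1 cannot. Hence any sufficient condition for fast convergence that can be verified from a finite certificate misses some model for which ELIMINATE is afc.

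Two questions remain. Our alphabet is very large: is fast convergence decidable for finitely many rate matrices on four states? And what is the exact exponent for $GM_{f,g}$, which Theorem 3.1 places between $g$ and $2g$?

## 6 Proofs

Implicit constants may depend on $f$, $g$, and the model. Since $n\ge4$, constant factors can be absorbed into powers of $n$.

### 6.1 The General Markov model.

Let $a$ be a deepest leaf, $v$ its parent, and $u$ the parent of $v$. The sibling $b$ of $a$ is a leaf. Let $c$ be a leaf below $u$ but not below $v$. Exchanging the labels $b$ and $c$ changes the sibling of $a$, and hence the topology. Let $P$ and $P'$ be the laws of one site before and after the exchange.

LEMMA 6.1. *Suppose that the law of the leaves, conditioned on an event of probability at least $1-\eta$, is invariant under the exchange. Then the model tree needs $1/(2\eta)$ sites. In any case it needs $1/(2\chi^2)$ sites, where $\chi^2=\sum(P'-P)^2/P$.*

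*Proof.* Error at most $1/4$ under both trees requires total variation distance at least $1/2$ between the laws of $k$ sites. Under the hypothesis, this distance is at most $k\eta$. By Pinsker's inequality, and because relative entropy is at most $\chi^2$, it is also at most $\sqrt{k\chi^2/2}$. ∎

Call a state *frozen* if every matrix below $u$ leaves it fixed. When $X_u$ is frozen, all leaves below $u$ agree. The lemma therefore applies with $\eta=\Pr[X_u\text{ is not frozen}]$.

*Proof of Theorem 3.1.* Put $\theta=e^{-g}$. Let $Z$ change $\mathtt T$ into $\mathtt A$ with probability $1-\theta$ and make no other change. Its weight is $g$.

(1) Put $Z$ on every edge. All states but $\mathtt T$ are frozen, and $\Pr[X_u=\mathtt T]=\theta^{h-2}/4$. Apply Lemma 6.1.

(2) Put $Z$ on the internal edges of the caterpillar. On pendant edges use the matrix that fixes $\mathtt C$ and $\mathtt G$ and acts on $(\mathtt A,\mathtt T)$ by
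$$\begin{pmatrix}1/2&1/2\\ 1/2-\theta&1/2+\theta\end{pmatrix}.$$
It is stochastic because $\theta\le1/2$, and its determinant is $\theta$.

Given $X_u\ne\mathtt T$, we have $X_v=X_u$, and the law of the leaves is invariant under the exchange. Thus $P-P'=\eta(P_1-P_1')$, where $\eta=\theta^{n-4}/4$ and $P_1,P_1'$ are the laws given $X_u=\mathtt T$.

On that event all ancestors of $u$ are in state $\mathtt T$. The $n-3$ leaves other than $a,b,c$ are then independent of each other and of $(a,b,c)$, each with law $(1/2-\theta,1/2+\theta)$. Hence
$$\|P_1-P_1'\|_2^2\le 2\Big(\frac{1+4\theta^2}{2}\Big)^{n-3}.$$
Both conditional laws are supported on $\{\mathtt A,\mathtt T\}^n$. On this set $P\ge2^{-n}/4$, by the contribution of the root state $\mathtt A$. Therefore
$$\chi^2\le 64\eta^2(1+4\theta^2)^{n-3}\le 8\big(\theta^2(1+4\theta^2)\big)^{n-4}=8e^{-\gamma(n-4)},$$
and Lemma 6.1 applies.

(3) Put $\phi(x)=-\ln\det\Pi_x\ge0$. The absolute determinant of a nonnegative matrix is at most the product of its column sums. Applying this to $\Pi_xM_e$, for an edge $e$ from $x$ to its child $y$, gives $\phi(y)\le\phi(x)+\lambda(e)$.

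For leaves $i,j$ with most recent common ancestor $z$, the log-det distance is
$$d_{ij}=-\ln|\det J_{ij}|=\phi(z)+\sum_{e\text{ on the path from }i\text{ to }j}\lambda(e).$$
This is an additive metric on $T$. The edge from $x$ to $y$ has length $\lambda(e)+(\phi(x)-\phi(y))/2$ if $y$ is internal, and $\lambda(e)+\phi(x)/2$ if $y$ is a leaf. All these lengths are at least $f/2$.

The subtree spanned by $i$, $j$, and the root has at most $\ell=\min\{2h,n\}$ edges. Hence $|\det J_{ij}|\ge r^{-r}e^{-g\ell}$. By Hoeffding's inequality, with probability $1-\varepsilon$ all entries of all the $J_{ij}$, and hence their determinants, are estimated to within $O(\sqrt{\ln(n/\varepsilon)/k})$. For the stated $k$, every distance is then estimated with error below $f/4$, and Theorem 2.1 applies. ∎

*Proof of Theorem 3.2.* Let $W=\{\mathtt A,\mathtt T\}$ and $S=\{\mathtt C,\mathtt G\}$. We use four strand-symmetric rate matrices, each of trace $-2$:

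- $E_W$ has the changes $\mathtt A\leftrightarrow\mathtt T$ at rate $1$;
- $E_S$ has the changes $\mathtt C\leftrightarrow\mathtt G$ at rate $1$;
- $D$ has the changes $\mathtt C\to\mathtt T$ and $\mathtt G\to\mathtt A$ at rate $1$;
- $R$ sends each state of $W$ to each state of $S$ at rate $1/2$.

On the caterpillar, $v=v_{n-3}$ and $u=v_{n-4}$. Put $w=v_{n-5}$. Assign $\exp(E_W+D)$ to the edges on the path from the root to $w$, so that $\Pr[X_{v_i}\in S]=e^{-i}/2$ for $i\le n-5$. To every other edge from such a $v_i$ to a child, including the edge $wu$, assign $\exp(E_W+t_iR)$ with $t_i=\ln(2-e^{-i})$. Finally, assign $\exp(E_S)$ to $uv$, $uc$, and $va$, and assign $\exp(2E_S)$ to $vb$.

The choice of $t_i$ gives $W$ probability exactly $1/2$ at $u$ and at every leaf. By strand symmetry, these states are uniform. Since $0\le t_i<\ln2$, all weights lie in $[2,4]$. The expected number of substitutions is $1$ on edges of the first kind, between $1/2$ and $1+\ln2$ on edges of the second kind, and $1/2$ or $1$ below $u$.

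Now condition on $X_w$ being a given state of $W$. The triple $(a,b,c)$ is then independent of the other leaves. If $X_u\in W$, its three states agree. If $X_u\in S$, then $X_u$ is uniform on $S$. By reversibility, $(a,b,c)$ then follows the stationary two-state process $E_S$ on a star centered at $v$, with arms of durations $1,2,2$. In both cases the law is invariant under exchanging $b$ and $c$. Lemma 6.1 applies with $\eta=e^{-(n-5)}/2$. ∎

### 6.2 Quartet tests.

*Proof of Lemma 4.1.* For any four leaves, $\mathbb E\|\hat P-P\|_2^2\le1/k$. By Markov's inequality and a union bound, with probability at least $1-n^4k^{-1/2}$ every quartet has $\|\hat P-P\|_2\le k^{-1/4}$. On this event no true pairing is discarded. If also $k^{1/4}>2n^c$, then both false pairings of every representative quartet are discarded. Theorem 2.1 completes the proof. ∎

For the rest of this subsection, let $e$ be an internal edge from $u$ to its child $v$, with representative quartet $ab|cd$. We name the leaves so that $a,b$ descend from $v$ and $c$ descends from $u$. The leaf $d$ need not descend from $u$.

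Let $N_a,N_b$ be the matrices of conditional laws of $X_a,X_b$ given $X_v$. Let $N_c,N_d$ be those of $X_c,X_d$ given $X_u$. The Markov property gives
$$\mathrm{Flat}_{ca|db}(P)=(N_c\otimes N_a)^{\mathsf T}\,\mathrm{diag}(J_{uv})\,(N_d\otimes N_b),\tag{1}$$
where $\mathrm{diag}(J_{uv})$ has the $r^2$ entries of $J_{uv}$ on its diagonal. The other false pairing is obtained by exchanging $a$ and $b$, so it is enough to treat this one.

A stochastic matrix $N$ has norm at most $\sqrt r$, and therefore $\sigma_r(N)\ge r^{-(r-1)/2}|\det N|$. Each of $N_a,N_b,N_c$ is a product of at most $1+\log_2n$ edge matrices. Thus, with no assumption on frequencies,
$$\sigma_r(N_a),\ \sigma_r(N_b),\ \sigma_r(N_c)\ \ge\ n^{-O(1)}.\tag{2}$$

LEMMA 6.2. *Suppose that every state has probability at least $\nu$ at every vertex of the subtree spanned by $a,b,c,d$. Then the rank test at each false pairing is at least $(\nu/n)^{O(1)}$. So is $\sigma_r(J_{xy})$ for any two of the four leaves. The exponent depends only on $f$, $g$, and $r$.*

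*Proof.* For any two vertices $x,y$ of the spanned subtree, factoring $J_{xy}$ at their most recent common ancestor gives $|\det J_{xy}|\ge\nu^rn^{-O(1)}$. As $\|J_{xy}\|\le1$, this proves the second claim. Since $N_d=\Pi_u^{-1}J_{ud}$, it also gives $\sigma_r(N_d)\ge(\nu/n)^{O(1)}$.

Put $\eta=\min\{e^{-g},1-e^{-f}\}/(2r^2)$. We claim that $M_e$ has at least $r+1$ entries that are at least $\eta$. Every row has one such entry. If there were no others, each row would be at $\ell_1$ distance less than $2r\eta$ from a coordinate vector. By multilinearity, $\det M_e$ would then be at distance less than $2r^2\eta$ from $\{0,1,-1\}$, contradicting $f\le\lambda(e)\le g$.

Hence $\sigma_{r+1}(\mathrm{diag}(J_{uv}))\ge\nu\eta$, and the first claim follows from (1) and (2). ∎

This proof uses only the process on the spanned subtree.

*Proof of Corollary 4.1.* The distribution at every vertex is invariant under the group. If the group is transitive, it is uniform, and Lemmas 6.2 and 4.1 apply.

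Otherwise let $O$ be an orbit, and put $\theta=e^{-g/|O|}$. On every edge, let a state of $O$ stay fixed with probability $\theta$ and otherwise move to a uniform state outside $O$. Let the states outside $O$ stay fixed. This matrix is invariant and has weight $g$. Lemma 6.1 applies with $\eta=\theta^{h-2}$. ∎

### 6.3 One rate matrix.

*Proof of Theorem 4.1.* Scale $Q$ to have trace $-1$, so that durations equal weights. Then $e^{tQ}(i,i)\ge e^{-t}$ for all $i$. Let $Y$ be the set of transient states.

For some $\alpha>0$, the matrix $e^{tQ}$ is within $O(e^{-\alpha t})$ of its limit as $t\to\infty$. The limit vanishes on the columns in $Y$, and its columns in any one recurrent class form a matrix of rank one.

If every recurrent class is a single state, then all recurrent states are frozen. With all weights equal to $g$, Lemma 6.1 applies with $\eta=O(e^{-\alpha g(h-2)})$.

Now let $C$ be a recurrent class of size $s\ge2$, with stationary distribution $\mu$. For every vertex $x$ and every $j\in C$, stationarity gives
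$$\Pr[X_x=j,\ X_{\rm root}\in C]\ge\mu(j)/r.\tag{3}$$

Let $\Psi(P;\cdot)$ be the Euclidean distance from $P$ to the set of all four-leaf laws that arise in $\mathcal M(Q)$ with the given pairing. This is a quartet test, and we show that it is sharp. Let $P$ be the law of a representative quartet in $\mathcal M(Q)_{f,g}$. Let $P'$ be any law that arises with one of its false pairings, and put $\delta=\|P-P'\|_1$. It suffices to prove $\delta\ge n^{-O(1)}$.

Let $z$ be the most recent common ancestor of the quartet in the true tree, and let $t_z$ be the duration of the path from the root to $z$. The constant $K$ is chosen below.

*Case 1: $t_z\le K\ln n$.* On the spanned subtree, every state has probability at least $n^{-K-O(1)}$. By Lemma 6.2, the rank test at the false pairing is at least $n^{-O(K+1)}$ for $P$. It is zero for $P'$. Hence $\delta\ge n^{-O(K+1)}$.

*Case 2: $t_z>K\ln n$.* Put $\tau=\Pr[X_z\in Y]$, so that $\tau=O(n^{-\alpha K})$. Given $X_z\in C$, the spanned subtree carries a process on the alphabet $C$, whose weights are a fixed positive multiple of the original weights. By (3), Lemma 6.2 applies to this process with constant $\nu$. Also $\Pr[X_z\in C]\ge1/r$.

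Use a subscript $C$ for the submatrix in which all leaf states lie in $C$. The other recurrent classes contribute nothing to such a submatrix, and the event $X_z\in Y$ contributes total mass at most $\tau$. So there is $\rho=n^{-O(1)}$, independent of $K$, such that
$$\sigma_{s+1}(\mathrm{Flat}(P)_C)\ge\rho-\tau,\qquad \sigma_2((J_{xy})_C)\ge\rho-\tau$$
for the false pairing and for all pairs $x,y$ of the four leaves.

Suppose that $\tau+\delta\le\rho/2$. Then the corresponding singular values for $P'$ are all at least $\rho/2$. In the tree that generates $P'$, one of the two pairs, say $\{x,y\}$, has a most recent common ancestor $w$ that is an ancestor of neither remaining leaf. Let $t$ be the duration from $w$ to $x$ in that tree, and write $\Pr'$ for probabilities there. We draw three conclusions.

First, the two pairs are independent given $X_w$. The states $X_w\in C$ contribute a matrix of rank at most $s$ to $\mathrm{Flat}(P')_C$, and the other recurrent states contribute nothing. Hence $\Pr'[X_w\in Y]\ge\rho/2$.

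Second, $(J'_{xy})_C$ is the product of the transposed $C$-columns of $e^{tQ}$ and a matrix of norm at most one. Those columns are within $O(e^{-\alpha t})$ of a matrix of rank one. Hence $\rho=O(e^{-\alpha t})$, that is, $e^t=O(\rho^{-1/\alpha})$.

Third, in the true tree $X_x\in Y$ forces $X_z\in Y$. Hence
$$e^{-t}\Pr{}'[X_w\in Y]\le\Pr{}'[X_x\in Y]\le\tau+\delta.$$

Together these bound $\tau+\delta$ below by a constant multiple of $\rho^{1+1/\alpha}$. So, whether or not $\tau+\delta\le\rho/2$, we have $\tau+\delta\ge n^{-c}$ for some $c$ independent of $K$. Choose $K$ so that $\tau\le n^{-c}/2$. Then $\delta\ge n^{-c}/2$.

Thus $\Psi$ is sharp, and Lemma 4.1 applies. ∎

### 6.4 Two rate matrices.

LEMMA 6.3. *In case 1 of Theorem 4.2, every word has value at most $1/2$ in $\mathcal B$. In case 2, for all large $m$, some word of length at most $m^2(\ln m)^{O(1)}$ has value at least $1-2(3/4)^m$ in $\mathcal B$.*

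*Proof.* Consider one application of AMPLIFY to an automaton $\mathcal A$. The part of a word between two consecutive occurrences of $\mathsf{new}$ has the form
$$w_1\,\mathsf{check}\cdots w_\ell\,\mathsf{check}\,w_{\ell+1},$$
where the $w_i$ are words of $\mathcal A$. Suppose the state is *idle* just before the first occurrence. Then the second occurrence leads to *yes* and to *no* with respective probabilities
$$\tfrac12\prod_{i\le\ell}\mathrm{val}(w_i)\qquad\text{and}\qquad\tfrac12\prod_{i\le\ell}(1-\mathrm{val}(w_i)).$$
With the remaining probability, the state is again *idle* just before the second occurrence.

If all values of $\mathcal A$ are at most $1/2$, summing over the occurrences shows that *yes* is never more likely than *no*. So the bound $1/2$ survives AMPLIFY. It also survives the addition of $\mathsf{reset}$, since only the part of a word after the last $\mathsf{reset}$ matters. This proves the first claim.

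Now let $w$ have value $x>1/2$ in $\mathcal A$. The word $(\mathsf{new}\,(w\,\mathsf{check})^m)^R\,\mathsf{new}$ has length $O(Rm(|w|+1))$. It is rejected with probability at most
$$\Big(\frac{1-x}{x}\Big)^m+\Big(1-\frac{x^m}{2}\Big)^R.\tag{4}$$

In the first application, $x>1/2$ is fixed. Taking $m=O(\ln(1/\varepsilon))$ and $R=\lceil2x^{-m}\ln(2/\varepsilon)\rceil$ gives rejection probability at most $\varepsilon$ with length $\varepsilon^{-O(1)}$.

In the second application, for any $m\ge2$ we may take $x\ge1-1/(2m)$ and $R=m$. Then $x^m\ge1/2$, so (4) is at most $2(3/4)^m$, and the length is $m^{O(1)}$. Equivalently, rejection probability $\varepsilon$ now costs length $(\ln(1/\varepsilon))^{O(1)}$.

In the third application, we again take $x\ge1-1/(2m)$ and $R=m$. This time $|w|=(\ln m)^{O(1)}$, which proves the second claim. ∎

Fix durations $t_0,t_1>0$. A *$b$-edge* is an edge with matrix $e^{t_bQ_b}$.

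LEMMA 6.4. *Let $w$ be a word of $\mathcal B$ of length $L\ge1$, and let $m\ge2$. There is a path of $O(Lm^3)$ edges, each a $0$-edge or a $1$-edge, with the following property. Outside an event that depends only on the reading times and has probability $O(Lm^2e^{-cm})$, where $c=c(t_0,t_1)>0$, the receiver does the following from every initial state:*

- *it feeds to $\mathcal B$ a word that ends in $\mathsf{reset}\cdot w$;*
- *it finishes with its filter in a run of at least two $1$'s.*

*Proof.* A *pulse* for the bit $b$ consists of $m$ consecutive $(1-b)$-edges, one $b$-edge, and $m$ more $(1-b)$-edges. Encode the letter $j$ by the bit string
$$E(j)=(1^m0^m)^j\,(1\,0^m)^m.$$
Form the string $E(1)\,E(\mathsf{reset})\,E(w_1)\cdots E(w_L)$ and replace each of its bits by a pulse. This gives $O(Lm^2)$ pulses and $O(Lm^3)$ edges.

We first require that each of the two outer stretches of every pulse is read at least twice. Each stretch fails with probability $O(e^{-cm})$.

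Assume this requirement holds. During the first stretch, the filter may pass one spurious bit. This affects only the initial states of the counter and of $\mathcal B$, which are arbitrary anyway. Afterwards, a run of length one occurs exactly when the middle edge of a pulse is read exactly once. So a pulse for $b$ passes $b$ in that case, and passes nothing otherwise. These single-read events are independent and have probability $t_be^{-t_b}>0$.

We next require that, in each codeword, every block $1^m$ or $0^m$ has at least two single-read pulses, and that at least one of the $m$ isolated $1$'s is a single-read pulse. There are $O(Lm)$ such requirements. Each fails with probability $O(e^{-cm})$, after decreasing $c$ if necessary.

When all requirements hold, $E(j)$ delivers to the counter $j$ runs of at least two $1$'s, followed by at least one run of a single $1$. Every run is followed by a $0$. From any state, the counter therefore ends with run length zero and count zero. If it also starts that way, it counts to $j$, feeds letter $j$ at the end of the first single $1$, and feeds nothing else.

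Thus the initial $E(1)$ synchronizes the counter, and the remaining codewords deliver $\mathsf{reset}\cdot w$. The last pulse is for the bit $0$, so it ends with a stretch of $1$-edges that is read at least twice. ∎

*Proof of Theorem 4.2, case 2.* Choose $t_b$ so that a $b$-edge has weight $g$. Put $m=\lfloor n^{2/11}\rfloor$, and take the word given by Lemma 6.3. The path given by Lemma 6.4 has at most $m^5(\ln m)^{O(1)}$ edges, which is at most $n-4$ for large $n$. Lay this path along the internal edges of the caterpillar, starting from the root, and make every other edge a $1$-edge.

Consider a state in which $\mathcal B$ is accepting and the filter is in a run of at least two $1$'s. Reading $1$ does not change the receiver, and the marker is not resampled. The corresponding row of $Q_1$ is zero, so the state is frozen.

The random choices of $\mathcal B$ are independent of the reading times. By the two lemmas, the state at the end of the path, and hence $X_u$, is frozen except with probability at most $e^{-c'm}$, for some $c'>0$ and all large $n$. Since $2/11>1/6$, Lemma 6.1 gives the claim. ∎

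*Proof of Theorem 4.2, case 1.* We show that the rank test is sharp. We use the notation of (1), with $r=r_0$.

The receiver evolves without reference to the marker. With probability at least $1/|\Theta|$, it starts at the root with $\mathcal B$ in its initial state. Given such a start and the reading times on the path to $u$, the filter and counter feed a fixed word to $\mathcal B$. By Lemma 6.3, that word is accepted with probability at most $1/2$. Hence there is a state $s\in\Theta\setminus F$ that the receiver occupies at $u$ with probability at least $1/(2|\Theta|^2)$. Put $V=\{s\}\times\{1,\dots,q\}$.

Condition on the history of the receiver over the whole tree and on all resampling times. Then the marker at each vertex is uniform. The markers at two vertices are equal if no resampling occurs on the path between them, and they are independent otherwise. This has two consequences.

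First, let $t$ be the duration of $e$, which lies between two positive constants. Starting from $s$, with probability $e^{-t}(1-e^{-t})$ no bit is read on $e$ and the marker is resampled. So there is a constant $c_0>0$ with
$$J_{uv}(i,j)\ge c_0\qquad\text{for all }i,j\in V.\tag{5}$$

Second, let $N_d[V]$ consist of the rows of $N_d$ indexed by $V$. Let $H$ be the $r\times q$ zero-one matrix that maps a state to its marker, so that $\|H\|=\sqrt{|\Theta|}$. Then
$$N_d[V]\,H=\rho I+(1-\rho)U,$$
where $\rho$ is the probability of no resampling between $u$ and $d$, given that the receiver is in state $s$ at $u$. This path has duration $O(\ln n)$, and the resampling rate is at most one for every history of the receiver. Hence $\rho\ge n^{-O(1)}$. The least singular value of the right-hand side is $\rho$, so
$$\sigma_q(N_d[V])\ge n^{-O(1)}.\tag{6}$$

By (2), the left factor of (1) has least singular value at least $n^{-O(1)}$. In the product of the other two factors, keep only the $q^2$ rows indexed by $V\times V$; this cannot increase any singular value. By (5), (6), and (2),
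$$\sigma_{q^2}\big(\mathrm{Flat}_{ca|db}(P)\big)\ \ge\ n^{-O(1)}\,c_0\,\sigma_q(N_d[V])\,\sigma_q(N_b[V])\ \ge\ n^{-O(1)},$$
where we used $\sigma_q(N_b[V])\ge\sigma_r(N_b)$.

Finally, $q^2\ge r+1$, so the same bound holds for $\sigma_{r+1}$. The rank test is sharp, and Lemma 4.1 shows that ELIMINATE is afc.

In case 1, the output of ELIMINATE also solves True Tree Selection, and an afc method is in particular rfc. Case 2 excludes all three kinds of method. The undecidability statements now follow from Theorem 2.2. ∎
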